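# Adversarial SGD Is a Relevance Filter at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\ell_\infty(\varepsilon)$-adversarial training of a logistic model, one SGD step is known to shrink, in expectation, the weight of a feature whose absolute label-correlation is below $\varepsilon$. We replace this one-step statement with two-sided, high-probability bounds on every weight along the entire run. The bounds hold for every constant learning rate $\eta>0$, on non-separable data with $d$ bounded, conditionally independent features. Weak features stay within a logarithmic multiple of $\eta$ from zero. Strong features grow in proportion to their soft-thresholded correlations, at least up to $\eta\sqrt d/\mathrm{polylog}$, and do not fall back. When $d$ is large and the correlations avoid $\varepsilon$ by a gap $\gamma$, plain adversarial SGD therefore identifies the strong features and their signs after $O(\gamma^{-2}\log d)$ examples, which is optimal. For a fixed gap it can handle on the order of $d/\log d$ strong features, and we show that for $\eta\ge1$ it fails beyond this order. We also bound the natural test error of the pruned model.

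## 1 Introduction

Adversarial training was designed to make models robust, but it also tends to concentrate their weights on a few features, which makes them easier to explain. Chalasani, Jha, Sadagopan and Wu [1] proposed that it works as a *relevance filter*. Their Theorem 3.1 bounds the expected update of a logistic weight on data from a Biased Coins Process (BCP). A weight shrinks on average if its feature's absolute label-correlation is below $\varepsilon$. A small, correctly signed weight grows if that correlation is sufficiently above $\varepsilon$. The later version [2] extends the shrinkage bound to general convex losses and to conditionally independent groups of real-valued features. Two gaps remain between these results and the filtering behavior they suggest:

- **One step versus a whole run.** All coordinates interact through the loss. The sign of an expected update does not say how large a weak weight can become, or whether a strong weight ever overtakes it.
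- **Small weights versus actual weights.** The growth guarantee requires a weight to be smaller than its feature's correlation. On BCP data with $\eta\ge2$, every weight violates this condition after the first example.

The second gap is a real obstacle, since gradient descent with large steps on non-separable logistic problems need not converge [10]. Nevertheless we show:

> In high dimensions, adversarial SGD separates the features at the threshold $\varepsilon$ and keeps them separated, whatever the learning rate, provided that the strong features are not too numerous.

Earlier work addresses related questions. Tsipras et al. [4] show that the optimal robust linear classifier in their synthetic model ignores weak features. Xie and Huo [5] study asymptotic sparsity recovery by the adversarial training estimator. Both concern minimizers, whereas our iterates may be far from any minimizer. For the iterates, there are margin guarantees on separable data [6], robust-error guarantees with small steps [7], and exact limits for $\ell_2$-adversarial SGD on Gaussian mixtures with steps of order $1/d$ [8].

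The closest work on large steps is by Feng and Paudice [9]. They prove that full-batch adversarial gradient descent with any constant step converges in direction to the robust max-margin classifier, on robustly separable datasets. They also give an example in which many small oscillating weights keep the adversarial loss high, and our bound on training time uses the same effect. To our knowledge, no previous result gives feature selection along the stochastic trajectory at arbitrary learning rates.

### 1.1 Description of Results

SGD takes its largest steps on the examples that the model gets wrong. A feature with a large weight tends to disagree with the label on those examples, which reduces its effective correlation. Proposition 3.2 shows that this reduction is small whenever many other weights are non-negligible. The main work is to show that SGD spends nearly all of its effective time in such states. When strong features are few, the fluctuations of the pruned weights provide the required noise.

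Our contributions are:

- Explicit bounds on all weights at all times, for every learning rate (Theorem 3.3).
- Exact signed feature selection with optimal sample complexity, and an error bound for the pruned model (Corollary 3.4). The latter partly answers the question about accuracy left open in [1].
- A converse showing that, for $\eta\ge1$, the permitted number of strong features has the right order (Theorem 4.1).

## 2 Background, Definitions and Notation

### 2.1 Data Model

Fix $\varepsilon\in(0,1)$. An example is a pair $(x,y)\in[-1,1]^d\times\{\pm1\}$, and we put $z=yx$. We make three assumptions.

1. **Independence.** Given $y$, the features are independent, and $\mathbb E[x_i\mid y]=a_iy$. We call $a_i$ the label-correlation of feature $i$.
2. **Noise.** For some $\kappa\in(0,1/2]$ and every $i$, each of the events $x_i\ge\varepsilon+\kappa$ and $x_i\le-\varepsilon-\kappa$ has probability at least $\kappa$ given either label.
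3. **Gap.** For some $\gamma>0$ and every $i$, $\gamma_i:=\big||a_i|-\varepsilon\big|\ge\gamma$.

In the BCP, $x_i=\pm y$ with probabilities $1/2\pm b_i$. It satisfies these assumptions whenever $|b_i|\notin\{\varepsilon/2,1/2\}$ for all $i$, with $a_i=2b_i$ and $\kappa=\min\{1-\varepsilon,\ 1/2-\max_i|b_i|\}$.

The *strong* features form the set $S=\{i:|a_i|>\varepsilon\}$, of size $s\ge1$. The remaining features are *weak* and form the set $W$. The soft-thresholded correlation vector $v$ is given by $v_i=\operatorname{sgn}(a_i)\max\{|a_i|-\varepsilon,0\}$.

### 2.2 SGD in Adversarial Training

The worst-case perturbation for the logistic loss is $-\varepsilon y\operatorname{sgn}(w)$ [1, 3]. The resulting loss is $\ln(1+e^M)$, where
$$M=M(w,z)=\varepsilon\|w\|_1-\langle w,z\rangle .$$
We study the algorithm of [1, Section 2.6], unchanged, on independent examples. With $\sigma(u)=1/(1+e^{-u})$ and $\operatorname{sgn}(0)=0$, it is
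$$w_0=0,\qquad w_{k+1}=w_k+\eta\sigma_k\big(z_k-\varepsilon\operatorname{sgn}(w_k)\big),\qquad \sigma_k=\sigma(M_k),\quad M_k=M(w_k,z_k).\tag{1}$$

We call $\sigma_k$ the *mass* of step $k$, and $N_t=\sum_{k<t}\sigma_k\le t$ the *clock*. A step moves each coordinate by at most $2\eta\sigma_k$. It is *heavy* if $M_k\ge0$, so that $\sigma_k\ge1/2$, and *light* otherwise. Step 0 is heavy. Expanding (1) gives
$$\|w_{k+1}\|_2^2=\|w_k\|_2^2-2\eta\sigma_kM_k+\eta^2\sigma_k^2\|z_k-\varepsilon\operatorname{sgn}(w_k)\|_2^2.\tag{2}$$
Negating a feature together with its weight preserves the assumptions and the dynamics. We use this symmetry to fix signs.

### 2.3 Parameters and Standard Inequalities

Fix an integer horizon $T\ge1$, a failure probability $\delta\in(0,1)$ and a relative accuracy $\theta\in(0,1)$. Put
$$L=\ln\frac{10dT^2}{\delta}\ge2,\qquad \zeta=e^{-L},\qquad Q=\frac{100L}{\kappa\theta\gamma}.$$
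For fixed $\kappa,\theta,\gamma$, and with $T$ and $1/\delta$ polynomial in $d$, we have $Q=O(\log d)$.

We use three standard inequalities [16].

- *Hoeffding:* for fixed $w\ne0$ and $u\ge0$, $\Pr(\langle w,z-a\rangle\ge u\|w\|_2)\le e^{-u^2/2}$. This follows by conditioning on $y$.
- *Chernoff:* a sum of independent indicators with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$.
- *Chebyshev's association inequality:* two nondecreasing functions of one real random variable have nonnegative covariance.

## 3 Analysis of SGD Trajectories in Adversarial Training of Logistic Models

We first sharpen the one-step analysis, and then state the result for the whole run.

### 3.1 Expected Updates When Many Weights Are Non-Negligible

Call $w$ *$(n,r)$-spread* if at least $n$ of its coordinates satisfy $|w_j|\ge r>0$. Put $\alpha_n=9\kappa^{-3/2}\sqrt{L/n}$.

We need an anti-concentration bound in relative form, because the probability of a mistake may be tiny. The next lemma is an elementary relative of the Erdős–Littlewood–Offord inequality [11] and of the influence bounds for biased halfspaces of Keller and Klein [12]. Extracting fair coins from general random variables is also a classical device [13].

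**Lemma 3.1 (Effect of a shift).** *Let $n\ge32L/\kappa$, and let $I\subseteq[d]$ contain at least $n-1$ indices with $|w_j|\ge r>0$. Let $X=c-\sum_{j\in I}w_jz_j$ for a constant $c$, and let $f:\mathbb R\to[0,1]$ be nondecreasing. Then for either label $y$ and all $u\ge0$,*
$$\mathbb E[f(X+u)\mid y]+\zeta\le e^{\alpha_n(1+u/r)}\big(\mathbb E[f(X)\mid y]+\zeta\big).$$

**Proof.** Condition on $y$. By the noise assumption, each $z_j$ with $j\in I$ and $|w_j|\ge r$ can be generated as follows. With probability $2\kappa$, declare $j$ *active*, draw one value from its law conditioned on $z_j\ge\varepsilon+\kappa$ and one from its law conditioned on $z_j\le-\varepsilon-\kappa$, and choose between them with a fair coin. Otherwise draw from the residual law.

The number $\nu$ of active indices has mean at least $\kappa n$. Hence $\nu\ge\kappa n/2\ge16L$, except with probability $e^{-\kappa n/8}\le\zeta^2$. Condition on everything except the fair coins, and suppose this bound holds. Then $X=c'+\sum_{j=1}^\nu g_j\xi_j$, with $g_j\ge2\kappa r$ and independent fair bits $\xi_j$.

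Let $K=\sum_j\xi_j$ and $\phi_k(x)=\mathbb E[f(X+x)\mid K=k]$. Changing a uniformly chosen zero to a one maps the uniform law on $\{K=k\}$ to that on $\{K=k+1\}$. Therefore
$$\phi_k(x+2\kappa r)\le\phi_{k+1}(x)\qquad(k<\nu).$$
Put $\rho=\sqrt{L/\nu}\le1/4$. Hoeffding's inequality for the bits gives $\Pr(K>\nu/2+\nu\rho)\le\zeta^2$. For $k\le\nu/2+\nu\rho$,
$$\frac{\Pr(K=k)}{\Pr(K=k+1)}=\frac{k+1}{\nu-k}\le\frac{1/2+2\rho}{1/2-\rho}\le1+12\rho\le1+2\kappa\alpha_n .$$
Sum over $k$ and remove all conditioning except on $y$. For $F(x)=\mathbb E[f(X+x)\mid y]$ this yields
$$F(x+2\kappa r)\le(1+2\kappa\alpha_n)F(x)+2\zeta^2.$$
Since $n\le d+1$, we have $\zeta\le1/d\le\kappa\alpha_n$. Thus $F(x+2\kappa r)+\zeta\le e^{2\kappa\alpha_n}(F(x)+\zeta)$. Apply this $\lceil u/(2\kappa r)\rceil\le(1+u/r)/(2\kappa)$ times. ∎

For a fixed state $w$, define
$$p(w)=\mathbb E\,\sigma(M),\qquad h(w)=\Pr(M\ge0),\qquad \mu_i(w)=\frac{\mathbb E[\sigma(M)z_i]}{p(w)}.$$
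The expected update of $w_i$ is exactly $\eta\,p(w)\,(\mu_i(w)-\varepsilon\operatorname{sgn}w_i)$. We call $\tau_i(w)=\operatorname{sgn}(w_i)(a_i-\mu_i(w))$ the *deficit* of feature $i$. The following proposition is proved in Appendix A.

**Proposition 3.2 (Expected update).**

*(a) If $w_i=0$ then $\mu_i(w)=a_i$. In every state, $0\le\tau_i(w)\le|w_i|$.*

*Suppose further that $w$ is $(n,r)$-spread, with $n\ge32L/\kappa$.*

*(b) If $p(w)\ge\zeta$, then $\tau_i(w)\le4\alpha_n(1+|w_i|/r)$.*

*(c) If $\beta:=\alpha_n(1+1/r)\le1/2$, then $\mathbb E[\sigma(M)\mathbf 1_{M<0}]\le2\beta\,(h(w)+\zeta)$.*

The case $w_i=0$ and the inequality $\tau_i\ge0$ are the known one-step results [1, 2]. The bound $\tau_i\le|w_i|$ shows that a correctly signed weight grows in expectation whenever $|w_i|<|a_i|-\varepsilon$. This contains the range $|w_i|<(|a_i|-\varepsilon)/(1+\varepsilon)$ obtained in [1].

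It also replaces inequality (19) of [1], which is false for large weights. For $d=1$, $b_1=0$ and $w_1\to\infty$, the left side of that inequality tends to $-(1+\varepsilon)/2$, while the claimed lower bound tends to $0$.

### 3.2 Bounds Along the Entire Run

Define the level
$$H=\begin{cases}\max\{Q^{-1},\ \eta\sqrt d\,Q^{-12}\}&\text{if }s<Q^5,\\ \infty&\text{if }s\ge Q^5,\end{cases}$$
and the time $t_1=\kappa^2\gamma d/(64s)$. Our main result is proved in Appendix B.

**Theorem 3.3 (Trajectory of adversarial SGD).** *For every $\eta>0$, with probability at least $1-\delta$, the following hold simultaneously for all $t\le T$.*

1. *Every weak feature satisfies*
$$|w_{t,i}|\le10\,\eta L/\gamma_i .$$
2. *Every strong feature satisfies, with $R_i=12\,\eta L/(\theta\gamma_i)$,*
$$\min\{(1-\theta)\gamma_i\,\eta N_t,\ H\}-R_i\ \le\ \operatorname{sgn}(a_i)\,w_{t,i}\ \le\ (1+\theta)\gamma_i\,\eta N_t+R_i .$$
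3. *If $d\ge Q^4$, every step $k<T$ with $k\le t_1$ is heavy. In particular $N_t\ge\frac12\min\{t,t_1\}$.*

### 3.3 Implications of the Trajectory Bounds

**Corollary 3.4 (Selection and accuracy).** *Let $\theta\le1/10$ and $t_0=24L/(\theta\gamma)^2$. Suppose that*
$$d\ge Q^4,\qquad s\le\frac{\kappa^2\theta^2\gamma^3\,d}{1536\,L},\qquad H\ge\eta Q^2 .$$
*The last condition holds for every $\eta>0$ if $d\ge Q^{28}$ or $s\ge Q^5$. With probability at least $1-\delta$, the following hold for all $t_0\le t\le T$.*

*(a) The set $\{i:|w_{t,i}|>10\eta L/\gamma\}$ equals $S$, and $\operatorname{sgn}w_{t,i}=\operatorname{sgn}a_i$ on $S$. Moreover*
$$\min_{i\in S}|w_{t,i}|\ \ge\ \min\Big\{\frac{\gamma^2N_t}{20L},\ \frac{H}{\eta Q}\Big\}\,\max_{j\in W}|w_{t,j}|.$$

*(b) Let $\tilde w_t$ be $w_t$ with all weights of magnitude at most $10\eta L/\gamma$ set to zero. If $\eta t\le H$, then $|\tilde w_{t,i}/(\eta N_t)-v_i|\le2\theta|v_i|$ for all $i$, and on a fresh natural example*
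$$\Pr\big(y\langle\tilde w_t,x\rangle\le0\big)\le\exp\Big(-(1-8\theta)\frac{\langle a,v\rangle^2}{2\|v\|_2^2}\Big).$$

**Proof.** The bound on $s$ says that $t_1\ge t_0$. Hence $N_t\ge t_0/2$, which gives $R_i\le\theta\gamma_i\eta N_t$. Also $R_i\le\eta Q\le H/2$. For $i\in S$, Theorem 3.3 now gives
$$\operatorname{sgn}(a_i)w_{t,i}\ge\min\{(1-2\theta)\gamma_i\eta N_t,\ H/2\}>10\eta L/\gamma .$$
Comparing with Part 1 of the theorem proves (a).

If $\eta t\le H$, the minimum in Part 2 is its first term, which gives the coordinate bounds in (b). These imply $\langle a,\tilde w_t\rangle\ge(1-2\theta)\eta N_t\langle a,v\rangle$ and $\|\tilde w_t\|_2\le(1+2\theta)\eta N_t\|v\|_2$. Apply Hoeffding's inequality, using $\big(\frac{1-2\theta}{1+2\theta}\big)^2\ge1-8\theta$. ∎

- **(1) The whole gap acts as a filter.** Any $\varepsilon$ at distance at least $\gamma$ from the absolute correlations selects exactly the features above it, under the conditions of the corollary. This proves, in our model, the selection behavior that [1] anticipated in its "goldilocks zone". For fixed $\kappa,\theta,\gamma,s$, the corollary allows horizons as long as $\exp(c\,d^{1/28})$.

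- **(2) Selection does not require convergence.** By Jensen's inequality, the population adversarial loss is minimized on $S$, so adding weak features does not change its minimizer. Yet for fixed $s$ and $\eta=1$, every strong weight reaches $\sqrt d/\mathrm{polylog}(d)$.

- **(3) The sample complexity is optimal.** For fixed $\theta$ and polynomial $T/\delta$, we have $t_0=O(\gamma^{-2}\log d)$, independently of $\eta$. The matching bound is the usual Fano argument [16]. Take $\gamma\le\min\{\varepsilon,(1-\varepsilon)/2\}$ and the $d$ BCPs with one correlation $\varepsilon+\gamma$ and all others $\varepsilon-\gamma$. Each has KL divergence at most $4\gamma^2/(1-\varepsilon^2)$ from the BCP with all correlations $\varepsilon-\gamma$. Any method that finds $S$ with probability $1/2$ in each case therefore needs at least $(1-\varepsilon^2)(\frac12\ln d-\ln2)/(4\gamma^2)$ examples.

- **(4) The pruned model is accurate.** If all strong features have absolute correlation $\bar a$, the bound in (b) is $\exp(-(1-8\theta)s\bar a^2/2)$. Up to the factor $1-8\theta$, this is the Hoeffding bound for a majority vote that knows $S$ and the signs. Part (b) always covers $t=\lceil t_0\rceil$, and covers the rest of the run when $s\ge Q^5$.

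## 4 Limits of Relevance Filtering

For fixed $\kappa,\theta,\gamma$ and polynomial $T/\delta$, Corollary 3.4 permits $s\le c\,d/\ln d$. This order cannot be improved. With more strong features, training stops making mistakes before it has seen enough evidence about each one. Appendix C proves the following.

**Theorem 4.1 (Too many strong features).** *Fix $0<\varepsilon<\bar a<1$ and $A>0$. There is a constant $C$ with the following property. Consider the BCP in which $s\ge Cd/\ln d$ features have correlation $\bar a$ and the others have correlation $0$, and let $\eta\ge1$. With probability tending to $1$ as $d\to\infty$, uniformly in $s$ and $\eta$, some strong feature has a negative weight at every time $1\le t\le d^A$.*

## 5 Conclusion and Future Work

We have shown that the relevance filter suggested by the expected SGD update holds along the actual trajectory, at every learning rate, with optimal sample complexity. For $\eta\ge1$ and a fixed gap, its capacity is of order $d/\log d$ features.

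The exponents of $Q$ are not optimized, so the guarantee that is uniform in $\eta$ requires very large $d$. We do not know whether $\eta\sqrt d$ is the best possible level in Part 2 of Theorem 3.3. Our accuracy bound concerns the pruned model, and for $s<Q^5$ it stops at time $H/\eta$. It also remains open to extend the trajectory bounds to the dependent feature groups and general losses allowed by the one-step bound of [2].

## References

[1] P. Chalasani, S. Jha, A. Sadagopan, and X. Wu, "Adversarial learning and explainability in structured datasets," arXiv:1810.06583 (early version).

[2] P. Chalasani, J. Chen, A. Roy Chowdhury, S. Jha, and X. Wu, "Concise explanations of neural networks using adversarial training," ICML, 2020.

[3] I. Goodfellow, J. Shlens, and C. Szegedy, "Explaining and harnessing adversarial examples," arXiv:1412.6572.

[4] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry, "Robustness may be at odds with accuracy," arXiv:1805.12152.

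[5] Y. Xie and X. Huo, "Asymptotic behavior of adversarial training estimator under $\ell_\infty$-perturbation," arXiv:2401.15262.

[6] Z. Charles, S. Rajput, S. Wright, and D. Papailiopoulos, "Convergence and margin of adversarial training on separable data," arXiv:1905.09209.

[7] D. Zou, S. Frei, and Q. Gu, "Provable robustness of adversarial training for learning halfspaces with noise," arXiv:2104.09437.

[8] F. Sabelli, "Homogenization of $\ell_2$-adversarial training in high-dimensions: Exact dynamics under stochastic gradient descent," arXiv:2607.00207.

[9] Y. Feng and A. Paudice, "Adversarial training with large step sizes: Implicit bias, optimization, and sharpness," arXiv:2611.08457.

[10] S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa, "Gradient descent on logistic regression with non-separable data and large step sizes," arXiv:2406.05033.

[11] P. Erdős, "On a lemma of Littlewood and Offord," Bull. Amer. Math. Soc. 51 (1945).

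[12] N. Keller and O. Klein, "Biased halfspaces, noise sensitivity, and local Chernoff inequalities," arXiv:1710.07429.

[13] M. Aizenman, F. Germinet, A. Klein, and S. Warzel, "On Bernoulli decompositions for random variables, concentration bounds, and spectral localization," Probab. Theory Relat. Fields 143 (2009).

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," Adv. Appl. Probab. 14 (1982).

[15] A. Novikoff, "On convergence proofs on perceptrons," Symposium on the Mathematical Theory of Automata, 1962.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A  Proof of Proposition 3.2

**(a)** If $w_i=0$, then $z_i$ and $M$ are independent given $y$, so $\mu_i=a_i$. By symmetry, assume from now on that $w_i>0$.

Condition on $y$ and the other features, so that $\sigma(M)=\sigma(c-w_iz_i)$. This is nonincreasing in $z_i$. By association, $\mathbb E[\sigma(M)(z_i-a_i)]\le0$, and averaging gives $\tau_i\ge0$.

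Next, write $\sigma(c-w_iz_i)=e^{-w_iz_i}\psi(z_i)$, where $\psi(u)=e^c/(1+e^{c-w_iu})$ is nondecreasing. Let $\mathbb E_\lambda$ denote expectation under the law of $z_i$ reweighted by $e^{-\lambda z_i}$. Since $\frac{d}{d\lambda}\mathbb E_\lambda z_i=-\operatorname{Var}_\lambda z_i\ge-1$, we have $\mathbb E_{w_i}z_i\ge a_i-w_i$. Association under $\mathbb E_{w_i}$ then gives $\mathbb E[\sigma(M)(z_i-a_i+w_i)]\ge0$. Averaging gives $\tau_i\le w_i$.

**(b)** Condition on $y$ only. For $u\in[-1,1]$, let $\varphi(u)$ be the mean of $\sigma(M)$ when $z_i$ is set to $u$. This function is nonincreasing. Put $q=\alpha_n(1+2w_i/r)$. Lemma 3.1, with $I=[d]\setminus\{i\}$ and shift $2w_i$, gives
$$\varphi(-1)-\varphi(1)\le(e^q-1)(\varphi(1)+\zeta)\le(e^q-1)\big(\mathbb E[\sigma(M)\mid y]+\zeta\big).$$
Since $\mathbb E(a_i-z_i)_+=\frac12\mathbb E|z_i-a_i|\le\frac12$,
$$\mathbb E[\varphi(z_i)(a_i-z_i)]=\mathbb E[(\varphi(z_i)-\varphi(1))(a_i-z_i)]\le\tfrac12(\varphi(-1)-\varphi(1)).$$
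Averaging over $y$ yields $p\tau_i\le\frac12(e^q-1)(p+\zeta)\le(e^q-1)p$. Hence $\tau_i\le\min\{2,e^q-1\}\le2q$, which implies (b).

**(c)** Put $G(u)=\Pr(M\ge-u)+\zeta$. Lemma 3.1, with $f=\mathbf 1_{[0,\infty)}$ and averaged over $y$, gives $G(u)\le e^{\alpha_n(1+u/r)}G(0)$. Using $\sigma(M)\le e^M$ and $e^{\alpha_n}\le1/(1-\alpha_n)$,
$$\mathbb E[\sigma(M)\mathbf 1_{M<0}]\le\int_0^\infty e^{-u}\big(G(u)-G(0)\big)\,du\le\Big(\frac{e^{\alpha_n}}{1-\alpha_n/r}-1\Big)G(0)\le\frac{\beta}{1-\beta}\,G(0).$$
Since $\beta\le1/2$, this proves (c). ∎

## Appendix B  Proof of Theorem 3.3

Assume by symmetry that all $a_i\ge0$. Let $\mathbb E_k$ denote expectation given the examples before step $k$. The passage from drift to tail bounds follows the classical exponential-supermartingale method [14]. The main task is to control the deficit along the run.

### B.1 Concentration Events

Put $D_{k,i}=\sigma_k(z_{k,i}-\mu_i(w_k))$. Then $\mathbb E_kD_{k,i}=0$, $|D_{k,i}|\le2\sigma_k$, and
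$$w_{t,i}-w_{u,i}=\eta\sum_{k=u}^{t-1}\sigma_k\big(\mu_i(w_k)-\varepsilon\operatorname{sgn}w_{k,i}\big)+\eta\sum_{k=u}^{t-1}D_{k,i}.\tag{3}$$
Let $\theta_i=\theta$ for $i\in S$ and $\theta_i=1$ for $i\in W$.

**Lemma B.1.** *Except with probability $6dT^2\zeta$, all of the following hold.*

*(G1) For all $i$ and $0\le u\le t\le T$,*
$$\Big|\sum_{k=u}^{t-1}D_{k,i}\Big|\le\frac{\theta_i\gamma_i}2(N_t-N_u)+\frac{8L}{\theta_i\gamma_i}.$$

*(G2) The steps $k<T$ with $p(w_k)<\zeta$, which we call dormant, have total mass at most $1$.*

*(G3) For all $k<T$,*
$$\sum_{i\in W}w_{k,i}(z_{k,i}-a_i)\le\sqrt{2L}\,\|w_{k,W}\|_2\qquad\text{and}\qquad\sum_{i\in S}(z_{k,i}-a_i)\ge-\sqrt{2Ls}.$$

*(G4) If $d\ge Q^4$, then $w_{k+1}$ is $(\kappa d/2,\ \kappa\eta\sigma_k)$-spread for all $k<T$.*

**Proof.** For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Since $D_{k,i}^2\le4\sigma_k$, it follows that $\mathbb E_k\exp(\lambda D_{k,i}-4\lambda^2\sigma_k)\le1$ whenever $|\lambda|\le1/4$. Iterate this over $[u,t)$ with $\lambda=\pm\theta_i\gamma_i/8$. By Markov's inequality and a union bound, (G1) fails with probability at most $2dT^2\zeta$.

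The total mass in (G2) has mean at most $T\zeta$, so (G2) fails with probability at most $T\zeta$. By Hoeffding's inequality, (G3) fails with probability at most $2T\zeta$.

For (G4), let $e_j=\operatorname{sgn}w_{k,j}$ if $w_{k,j}\neq0$, and $e_j=1$ otherwise. Given the past and $y_k$, the events $e_jz_{k,j}\ge\varepsilon+\kappa$ are independent and have probability at least $\kappa$. Each implies $|w_{k+1,j}|\ge\kappa\eta\sigma_k$. By Chernoff's inequality, (G4) fails with probability at most $Te^{-\kappa d/8}\le T\zeta$. ∎

**Lemma B.2 (Light steps versus heavy steps).** *Let $Y_k$ indicate that step $k$ is heavy. Let $X_k\in[0,1]$ be determined by the examples up to step $k$ and vanish on heavy steps. Suppose $\mathbb E_kX_k\le B\,h(w_k)+2\zeta$ for a constant $B>0$. Then, except with probability $2T^2\zeta$, for all $0\le u<t\le T$,*
$$\sum_{k=u}^{t-1}X_k\le4B\sum_{k=u}^{t-1}Y_k+(1+4B)L.$$

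**Proof.** Put $\lambda=1/(1+4B)$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Since $X_kY_k=0$,
$$\mathbb E_k\,e^{\lambda(X_k-4BY_k)}\le1+2\lambda\,\mathbb E_kX_k-2B\lambda\,h(w_k)\le1+4\zeta.$$
As $(1+4\zeta)^T\le2$, Markov's inequality and a union bound finish the proof. ∎

We apply Lemma B.2 at most twice, so the total failure probability is at most $10dT^2\zeta=\delta$. All statements about the trajectory below are made on these events.

### B.2 Upper Bounds on the Weights

Suppose $w_{t,i}>0$. Let $u$ be minimal such that $w_{k,i}>0$ for all $u\le k\le t$. Then $u\ge1$ and $w_{u,i}\le2\eta$. On this stretch $\mu_i(w_k)\le a_i$ by Proposition 3.2(a). Thus (3) and (G1) give
$$w_{t,i}\le2\eta+\eta\Big(a_i-\varepsilon+\frac{\theta_i\gamma_i}2\Big)(N_t-N_u)+\frac{8\eta L}{\theta_i\gamma_i}.$$
For $i\in S$, this is at most the upper bound in Part 2. For $i\in W$, the middle term is nonpositive, so $w_{t,i}\le10\eta L/\gamma_i$.

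If $i\in W$ and $w_{t,i}<0$, apply the same argument to $-w_{t,i}$, with $-a_i-\varepsilon\le-\gamma_i$ in place of $a_i-\varepsilon$. This proves Part 1.

### B.3 The Clock

Suppose $\|w_W\|_\infty\le10\eta L/\gamma$ and the pair $(w,z)$ satisfies the first inequality in (G3). Then
$$\sum_{i\in W}(\varepsilon|w_i|-w_iz_i)\ge\gamma\|w_W\|_1-\sqrt{2L\|w_W\|_\infty\|w_W\|_1}\ge\frac\gamma2\|w_W\|_1-\eta Q^2.\tag{4}$$
The last step uses the AM–GM inequality and $10L^2/\gamma^2\le Q^2$.

Let $d\ge Q^4$, and suppose that $k\le t_1$ and step $k-1$ is heavy. By (G4), $\|w_k\|_1\ge\kappa^2\eta d/4$. Also $\|w_{k,S}\|_1\le2\eta ks$. Hence (4) gives
$$M_k\ge\frac\gamma2\|w_k\|_1-2\|w_{k,S}\|_1-\eta Q^2\ge\eta\Big(\frac{\kappa^2\gamma d}8-4ks-Q^2\Big)\ge0,$$
because both $4ks$ and $Q^2$ are at most $\kappa^2\gamma d/16$. Step 0 is heavy, so induction proves Part 3.

### B.4 The Deficit Along the Run

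We construct a level $\bar H>0$, a number $Z_0\ge0$ and a set of *stale* steps. Write $Z(u,t)$ for the mass of the stale steps in $[u,t)$. We require three properties.

- **(P1)** If step $k$ is neither dormant nor stale, $i\in S$ and $0<w_{k,i}\le\bar H$, then $\tau_i(w_k)\le1/Q$.
- **(P2)** For all $u\le t\le T$, we have $Z(u,t)\le Z_0+2(N_t-N_u)/Q$ and $Z(0,t)\le3N_t/Q$.
- **(P3)** $\bar H-3\eta Z_0\ge H-\eta$.

In the first two cases, no step is stale and $Z_0=0$, so (P2) is trivial.

**Case A: $s\ge Q^5$.** Take $\bar H=\infty$. Since $\sqrt{2Ls}\le\gamma s/2$, summing (1) over $S$ and using (G3) gives
$$\sum_{i\in S}w_{k,i}\ge\gamma s\,\eta N_k/2\qquad(k\le T).\tag{5}$$
Every weight has magnitude at most $2\eta N_k$. It follows that for $k\ge1$,
$$w_k\ \text{ is }\ (\gamma s/8,\ \gamma\eta N_k/4)\text{-spread}.\tag{6}$$
Here $\gamma s/8\ge32L/\kappa$. At a non-dormant step, Proposition 3.2(b) gives
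$$\tau_i(w_k)\le4\alpha_{\gamma s/8}(1+8/\gamma)\le917(\kappa\gamma)^{-3/2}\sqrt{L/s}\le Q^{3/2}/\sqrt s\le1/Q.$$

**Case B: $s<Q^5$, and either $\eta\sqrt d<Q^{11}$ or $d<Q^{24}$.** Take $\bar H=1/Q$. Proposition 3.2(a) gives (P1). Here $H\le\max\{1/Q,\eta\}$, which gives (P3).

**Case C: $s<Q^5$, $\eta\sqrt d\ge Q^{11}$ and $d\ge Q^{24}$.** Take $\bar H=\eta\sqrt d/Q^4$ and $Z_0=Q^7$. Since $\bar H\ge\eta Q^8$, we have $\bar H-3\eta Z_0\ge\bar H/2\ge H$, which is (P3).

Divide the steps $1,\dots,T-1$ into *episodes* by cutting after each heavy step. Call a step *stale* if the earlier steps of its episode have total mass greater than $\kappa/8$. Step 0 is not stale.

*Step 1: non-stale states are spread.* By (G4), each episode begins in a $(\kappa d/2,\kappa\eta/2)$-spread state. Steps of total mass at most $\kappa/8$ move each coordinate by at most $\kappa\eta/4$. So at a non-stale step $k\ge1$, the state $w_k$ is $(n,r)$-spread with $n=\kappa d/2$ and $r=\kappa\eta/4$. For these values and every $x\ge0$,
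$$\alpha_n(1+x/r)\le\frac{52\sqrt L\,(1+x/\eta)}{\kappa^3\sqrt d}\le\frac{Q^3(1+x/\eta)}{8\sqrt d}.\tag{7}$$
Taking $x=\bar H$ and applying Proposition 3.2(b) proves (P1).

*Step 2: few episodes become stale.* Taking $x=1$ in (7) gives $\beta\le Q^{-8}$. Let $X_k=\sigma_k$ if step $k$ is light and $w_k$ is $(n,r)$-spread, and let $X_k=0$ otherwise. By Proposition 3.2(c), Lemma B.2 applies with $B=2Q^{-8}$. Since $Y_k\le2\sigma_k$,
$$\sum_{k=u}^{t-1}X_k\le16Q^{-8}(N_t-N_u)+2L.$$
Consider the episodes that have a stale step in $[u,t)$. At most one of them begins before $u$. Each of the others contributes more than $\kappa/8$ to this sum before its first stale step. Their total number is therefore at most
$$1+\frac8\kappa\big(16Q^{-8}(N_t-N_u)+2L\big)\le Q+2Q^{-7}(N_t-N_u).\tag{8}$$

*Step 3: the norm stays large.* Call $w$ *regular* if $\|w_W\|_\infty\le10\eta L/\gamma$ and $\|w\|_2\ge\kappa^2\eta\sqrt d/3$. The norm bound holds after every heavy step, by (G4). Light steps cannot decrease the norm, by (2). Together with Part 1, this shows that $w_k$ is regular for all $1\le k\le T$.

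*Step 4: no episode has large mass.* We claim that every regular $w$ satisfies
$$\mathbb E[\sigma(M)\mathbf 1_{M<0}]\le(s/\kappa)\,h(w)+2\zeta.\tag{9}$$
Given $z$, call $i\in S$ a *pivot* if $|w_i|\ge2L/\kappa$ and $\operatorname{sgn}(w_i)z_i\ge-\kappa/2$. Every $i\in S$ that is not a pivot satisfies
$$\varepsilon|w_i|-w_iz_i\ge\kappa|w_i|/2-4L/\kappa.$$
By Hoeffding's inequality, (4) holds except with probability $\zeta$. If it holds and there is no pivot, then
$$M\ge\frac{\kappa\gamma}2\|w\|_1-\frac{4sL}\kappa-\eta Q^2\ge\frac{\eta\sqrt d}{Q^3}-Q^6-\eta Q^2\ge0.$$
Here we used $\|w\|_1\ge\|w\|_2$ and $\eta\sqrt d/Q^3\ge\max\{Q^8,\eta Q^9\}$. Thus $\Pr(M<0,\text{ no pivot})\le\zeta$.

Now fix $i\in S$ with $|w_i|\ge2L/\kappa$. Let $\mathcal A_i$ be the event that $M\ge-L$ when $\operatorname{sgn}(w_i)z_i$ is replaced by $-\kappa/2$. This event depends only on the other coordinates, and it contains the event that $M\ge-L$ and $i$ is a pivot. If $\mathcal A_i$ occurs and $\operatorname{sgn}(w_i)z_i\le-\kappa$, then $M\ge-L+\kappa|w_i|/2\ge0$. Conditional independence and the noise assumption therefore give $h(w)\ge\kappa\Pr(\mathcal A_i)$. Summing over $i$, and using $\sigma(M)\le\zeta$ when $M<-L$, proves (9).

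Apply Lemma B.2 with $B=s/\kappa$, taking $X_k=\sigma_k$ on light steps from regular states and $X_k=0$ otherwise. The light steps of an episode are consecutive, and by Step 3 they all start from regular states. Including its heavy step, an episode therefore has mass at most $1+(1+4s/\kappa)L\le Q^6$.

*Step 5: proof of (P2).* Multiplying (8) by $Q^6$ gives $Z(u,t)\le Q^7+2(N_t-N_u)/Q$. If $Z(0,t)>0$, then a light step occurred before time $t$. Part 3 then gives $N_t\ge t_1/2\ge d/Q^7\ge Q^8$. Hence $Q^7\le N_t/Q$, and $Z(0,t)\le3N_t/Q$.

### B.5 Lower Bound on the Strong Weights

Let $i\in S$. If $w_{t,i}>\bar H$, then (P3) gives the required bound. Otherwise let $u$ be minimal such that $w_{k,i}\le\bar H$ for all $u\le k\le t$.

Consider a step $k\in[u,t)$ that is neither dormant nor stale. Then
$$\mu_i(w_k)-\varepsilon\operatorname{sgn}w_{k,i}\ge\gamma_i-1/Q.$$
This follows from (P1) if $w_{k,i}>0$, and from $\mu_i(w_k)\ge a_i$ if $w_{k,i}\le0$. At any other step, the left side is at least $-2\ge\gamma_i-1/Q-3$. By (3), (G1) and (G2),
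$$w_{t,i}\ge w_{u,i}+\eta\Big[\Big(\gamma_i-\frac1Q-\frac{\theta\gamma_i}2\Big)(N_t-N_u)-3-3Z(u,t)-\frac{8L}{\theta\gamma_i}\Big].$$
Note that $10/Q\le\theta\gamma_i/2$.

If $u=0$, the second bound in (P2) gives
$$w_{t,i}\ge(1-\theta)\gamma_i\eta N_t-3\eta-\frac{8\eta L}{\theta\gamma_i}.$$
If $u>0$, then $w_{u,i}\ge\bar H-2\eta$. The first bound in (P2) and then (P3) give
$$w_{t,i}\ge\bar H-3\eta Z_0-5\eta-\frac{8\eta L}{\theta\gamma_i}\ge H-6\eta-\frac{8\eta L}{\theta\gamma_i}.$$
Since $L\ge2$, the subtracted terms total at most $R_i$ in both cases. This completes Part 2. ∎

## Appendix C  Proof of Theorem 4.1

Take $\kappa=(1-\bar a)/2$, $\gamma=\min\{\varepsilon,\bar a-\varepsilon\}$, $T=\lceil d^A\rceil$, $\delta=1/d$, $\theta=1/2$ and $C=80\gamma^{-2}\ln(1/\kappa)$. For large $d$ we have $s\ge Q^5$. Hence (5) and (6) hold with probability at least $1-1/d$.

*There are few heavy steps.* This part is the perceptron argument [15], used for adversarial training in [6]. Considering $M\ge-L$ and $M<-L$ separately shows that $-M\sigma(M)\le L\sigma(M)+L\zeta$. Summing (2), and using $\eta\ge1$ and $N_T\ge1/2$, gives for large $d$
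$$\|w_T\|_2^2\le(4\eta^2d+2\eta L)N_T+2\eta LT\zeta\le5\eta^2dN_T.$$
By (5) and Cauchy–Schwarz, $\|w_T\|_2\ge\gamma\sqrt s\,\eta N_T/2$. Thus $N_T\le20d/(\gamma^2s)$. The number of heavy steps is therefore at most $m=\lfloor40d/(\gamma^2s)\rfloor$. Our choice of $C$ gives $m=O(\ln d)$ and $\kappa^m\ge d^{-1/2}$.

*The light steps have little mass.* By (6), every $w_k$ with $1\le k\le T$ is $(\gamma s/8,\gamma/8)$-spread. Proposition 3.2(c) applies to such states with $\beta=O(\ln d/\sqrt d)$. Consider the light steps that start from such a state and are preceded by at most $m$ heavy steps. At most $m+1$ heavy steps have at most $m$ heavy predecessors, so these light steps have expected total mass at most $2\beta(m+1+T\zeta)=o(1)$. On the event above, they include all light steps. By Markov's inequality, the total light mass is at most $(1-\varepsilon)/8$ with probability $1-o(1)$.

*Some strong feature disagrees with the label at every heavy step.* Fix a set of at most $m$ times. The probability that no $i\in S$ has $z_{k,i}=-1$ at all those times is at most $(1-\kappa^m)^s\le e^{-s/\sqrt d}$. There are at most $(T+1)^m=e^{O(\ln^2d)}$ such sets. With probability $1-o(1)$, a suitable $i$ exists for every one of them, and in particular for the set of heavy steps.

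For this feature, each heavy step lowers the weight by at least $\eta(1-\varepsilon)/2$, and step 0 is heavy. All light steps together raise it by at most $\eta(1-\varepsilon)/4$. Hence $w_{t,i}\le-\eta(1-\varepsilon)/4$ for all $1\le t\le T$. ∎
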